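\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Density of locally minimising geodesics\\ in two-local quantum control with ancillas}
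\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthesising a quantum gate from two-local interactions at least energy is a sub-Riemannian geodesic problem on $SU(2^N)$. Its soft-constrained version, in which all other interactions carry a penalty $q$, is the geodesic problem for Nielsen's complexity metric. Global minimisers of the second problem are known to accumulate at global minimisers of the first, but the geodesic equation and Jacobi's condition certify only local minimisers. We determine which two-local controls can be approximated by local minimisers of these problems when ancillary qubits are allowed. They are exactly the controls of constant speed whose one-body part is constant and has norm at most $\pi$ on each qubit. Any control, however wasteful, takes this form after a change of clock and of local frame. The approximating geodesics are strict local minimisers for their own endpoints. They exist for all large $N$ and for all $q\le\infty$ above a threshold independent of $N$; we give no bound on either threshold. In particular, there are arbitrarily long local minimisers whose endpoints are arbitrarily close in the same metric. The proof uses weakly coupled ancillas to record the control in the final gate, and rests on a uniqueness theorem of inverse spectral type.
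\end{abstract}

\section{Introduction}

A constrained minimisation problem may be replaced by a family of unconstrained ones, in which violations of the constraint are charged at a rate $q$. The usual justification is a theorem about global minimisers as $q\to\infty$. The methods by which the penalised problems are then solved are local: one integrates an Euler--Lagrange equation or runs a descent algorithm, and checks that the second variation is positive. It is therefore necessary to ask how much local minimality says about a solution.

Lawrence, Wodecki, Aspman and Mare\v{c}ek \cite{LWAM} proved the global statement for velocity constraints given by a bracket-generating distribution. Minimising geodesics of the penalised metrics $g_q$ subconverge, strongly in $H^1$, to minimising sub-Riemannian geodesics. Their motivating example is gate synthesis on $N$ qubits,
\begin{equation}\label{eq:problem}
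\min_w\ \frac12\int_0^1\bigl(|Pw|^2+q|P^\perp w|^2\bigr)\,dt
\quad\text{subject to}\quad \dot U=wU,\quad U(0)=I,\quad U(1)=U_*,
\end{equation}
where $P$ is the projection onto one- and two-body terms. The hard constraint $P^\perp w=0$ corresponds to $q=\infty$.

The question of local minimality has particular weight in this example. The metric in \eqref{eq:problem} was introduced to study circuit complexity \cite{NDGD}, and a principal argument in its favour is that locally optimal controls obey a single differential equation, whereas the gates of a circuit can be chosen at will \cite{DN}. For $q=1$ local optimality is indeed very restrictive. Geodesics have constant controls, and every local minimiser is a global one \cite{Crittenden}. For large $q$, two restrictions come from symmetry. Reparametrising time shows that the speed is constant. Changing the frame on each qubit shows that the one-body part of the control is constant and not too large.

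In this paper we show that, once ancillas are allowed, these are the only restrictions that survive a small perturbation. Let $a$ be any two-local control on $n\ge2$ qubits which satisfies them. If $N$ and $q$ are large enough, with $q=\infty$ allowed, then there is a strict local minimiser on $N$ qubits whose control is as close to $a$ as we please, in the norm of the metric itself. It is a local minimiser for its own endpoint, which approximates the gate produced by $a$. This is Theorem \ref{thm:main}. It applies, for instance, to a control that runs a circuit and then undoes it, and it covers the customary choice $q=4^N$.

The reason is that a many-qubit gate can remember how it was made. We couple each of the $n$ qubits weakly to a large number of ancillas, which then act as a static random field $\omega$. Prescribing the final gate amounts to prescribing the evolution for many values of $\omega$ at once. As in inverse spectral theory, these data determine the control to first order, up to the two symmetries above. In Section \ref{sec:ensemble} we prove this for a Gaussian field and use it to construct geodesics. In Section \ref{sec:qubits} we return to finitely many ancillas. These bring many new control directions with them, and we show that none of them can lower the energy.

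\section{Technical overview}

\subsection{Setup}

For complex $2^N\times2^N$ matrices, put $\ip AB=2^{-N}\operatorname{Re}\operatorname{tr}(A^*B)$ and $|A|=\ip AA^{1/2}$. The operator norm is $\norm A_\op$. The Pauli strings are orthonormal. The \emph{support} of a string is the set of qubits on which it is not the identity, and its \emph{weight} is the size of the support.

Let $W_k\subset\fg_N:=\mathfrak{su}(2^N)$ be the real span of the matrices $iS$, where $S$ is a string of weight $k$, and let $\Pi_k$ be the orthogonal projection onto $W_k$. We set
\[
\fd_N=W_1\oplus W_2,\qquad P=\Pi_1+\Pi_2,\qquad |A|_q^2=g_q(A,A)=|PA|^2+q|P^\perp A|^2
\]
for $q\in[1,\infty]$, where $P^\perp=1-P$ and $\infty\cdot0=0$. For $x\in W_1$, we denote by $x_j$ its component on qubit $j$. Conjugation by the local group $SU(2)^N$ preserves each $W_k$, and in our normalisation each factor $SU(2)$ is the unit three-sphere. For $n\le N$ we identify $A\in\fg_n$ with $A\otimes I\in\fg_N$, which preserves weights and norms.

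A \emph{control} is a map $w\in L^2([0,1],\fg_N)$. Its trajectory $U_w$ solves $\dot U=wU$, $U(0)=I$. Its energy is $E_q(w)=\frac12\norm w_q^2$, where $\norm w_q^2=\int_0^1|w|_q^2\,dt$.

\begin{definition}
A control $w$ with $E_q(w)<\infty$ is a \emph{local minimiser} of $E_q$ if $E_q(w')\ge E_q(w)$ whenever $U_{w'}(1)=U_w(1)$ and $U_{w'}$ is sufficiently close to $U_w$ in the uniform topology. It is \emph{strict} if the inequality is strict for $w'\ne w$.
\end{definition}

\begin{definition}\label{def:normalised}
A control $a\in L^2([0,1],\fd_n)$ is \emph{normalised} if $|\Pi_2a|$ and $\Pi_1a$ are constant almost everywhere, and $|(\Pi_1a)_j|\le\pi$ for every qubit $j$.
\end{definition}

\subsection{Summary of results}

\begin{itemize}
\item A two-local control on $n\ge2$ qubits is a limit of local minimisers with ancillas if and only if it is normalised (Theorem \ref{thm:main}). For a given control and accuracy, approximating strict local minimisers exist for all $N\ge N_0$ and all $q\in[q_0,\infty]$. For finite $q$ they are geodesics without conjugate points.
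\item For all $L,\varepsilon>0$, and all sufficiently large $N$ and $q\le\infty$, there is a strict local minimiser of length greater than $L$ whose endpoints are at $g_q$-distance less than $\varepsilon$ (Corollary \ref{cor:traps}).
\item Every purely two-body Hamiltonian with connected interaction graph has explicit time-independent perturbations, arbitrarily small in the norm $|\cdot|$, whose evolution is locally minimising up to any prescribed time. This requires sufficiently many ancillas and a penalty at least a constant multiple of $N$ (Corollary \ref{cor:static}).
\end{itemize}

\subsection{Variational calculus on the unitary group}

We first record the two symmetries. Given a control $w$, let $k$ be the path in $SU(2)^N$ with $\dot k=(\Pi_1w)k$ and $k(0)=I$. Then $U_w=kV$, where $V$ is the trajectory of $c=\Ad_{k^{-1}}(w-\Pi_1w)$. This is the interaction picture with respect to the one-body part of the control. If $\tilde k$ is another path in $SU(2)^N$ starting at $I$, and $\phi$ is an increasing diffeomorphism of $[0,1]$, then the curve $\tilde k(t)V(\phi(t))$ has energy
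\begin{equation}\label{eq:split}
\frac12\int_0^1|\dot{\tilde k}\tilde k^{-1}|^2\,dt+\frac12\int_0^1\dot\phi^2\,|c(\phi)|_q^2\,dt.
\end{equation}

\begin{lemma}\label{lem:necessary}
Let $w$ be a local minimiser of $E_q$, where $q\in[1,\infty]$. Then $\Pi_1w$ and $|w-\Pi_1w|_q$ are constant, and $|(\Pi_1w)_j|\le\pi$ for all $j$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, each factor of $k$ is a local minimiser of the energy on the unit three-sphere. It is therefore an arc of a one-parameter subgroup, of length at most $\pi$. With $\psi=\phi^{-1}$, the second integral in \eqref{eq:split} equals $\int_0^1|c|_q^2/\dot\psi\,dt$. It is stationary at $\psi=\mathrm{id}$ only if $|c|_q$ is constant.
\end{proof}

Any two-local control can be normalised, by replacing $k$ with a shortest path to $k(1)$ and traversing $V$ at constant speed. This leaves the final gate and the unparametrised curve $V$ unchanged.

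Next we recall the geodesics. Let $M$ solve
\begin{equation}\label{eq:euler}
\dot M=[PM,M],\qquad M(0)=M_0\in\fg_N,
\end{equation}
and let $U$ be the trajectory of $PM$, so that $M=\Ad_UM_0$. As observed in \cite{DN}, this one equation serves for every $q>1$. Namely, put
\begin{equation}\label{eq:wq}
w=PM+\frac{M}{q-1},\qquad\text{so that}\qquad U_w(t)=U(t)\exp\frac{tM_0}{q-1}.
\end{equation}
For $q=\infty$ we read $1/(q-1)=0$ and $q/(q-1)=1$, and we consider only variations with values in $\fd_N$. In all cases $M=\Ad_{U_w}M_0$ and $g_q(w,v)=\frac q{q-1}\ip Mv$. For a variation $v$ of the control, define
\begin{equation}\label{eq:Q}
\xi(t)=\int_0^t\Ad_{U_w^{-1}}v\,ds,\qquad
Q(v)=\norm v_q^2-\frac q{q-1}\int_0^1\ip{M_0}{[\dot\xi,\xi]}\,dt.
\end{equation}

\begin{lemma}\label{lem:sufficient}
Suppose that there is $c>0$ such that $Q(v)\ge c\norm v_q^2$ whenever $\xi(1)=0$. Then $w$ is a strict local minimiser of $E_q$. If $q<\infty$, then $U_w$ is a geodesic with no conjugate points in $(0,1]$.
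\end{lemma}

\begin{proof}
The curve $U_w^{-1}U_{w+v}$ is the trajectory of $\dot\xi$, so the Magnus expansion gives
\begin{equation}\label{eq:magnus}
\log\bigl(U_w(1)^{-1}U_{w+v}(1)\bigr)=\xi(1)+\frac12\int_0^1[\dot\xi,\xi]\,dt+O(\norm v_q^3).
\end{equation}
Moreover $E_q(w+v)-E_q(w)=\frac q{q-1}\ip{M_0}{\xi(1)}+\frac12\norm v_q^2$. Hence, if $w+v$ and $w$ have the same endpoint,
\begin{equation}\label{eq:second}
\xi(1)=O(\norm v_q^2),\qquad E_q(w+v)-E_q(w)=\tfrac12Q(v)+O(\norm v_q^3).
\end{equation}
For $q<\infty$, this shows that $U_w$ is a geodesic whose index form is the restriction of $Q$ to $\{\xi(1)=0\}$. So there are no conjugate points \cite{Milnor}.

Suppose that $w$ is not a strict local minimiser. Then there are $v_j\ne0$ which preserve the endpoint and do not increase the energy, with $U_{w+v_j}\to U_w$ uniformly. These trajectories are bounded in $H^1$, so $v_j\rightharpoonup0$ weakly. It follows that $\norm{v_j}_q^2\le-2\int_0^1g_q(w,v_j)\,dt\to0$. The map $v\mapsto\xi(1)$ has finite rank, so by \eqref{eq:second} the distance from $v_j$ to its kernel is $O(\norm{v_j}_q^2)$. Thus $E_q(w+v_j)-E_q(w)\ge(c/2-o(1))\norm{v_j}_q^2$, a contradiction.
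\end{proof}

\subsection{Related work}

Dowling and Nielsen \cite{DN} derived the geodesic and Jacobi equations of $g_q$, noted that the one-body terms are conserved, and proposed to compute geodesics by continuation in $q$. For $q=\infty$, equation \eqref{eq:euler} is the quantum brachistochrone equation \cite{CHKO}, which Wang et al.\ \cite{Wang} solve by way of the penalised metrics. Balasubramanian et al.\ \cite{BDKP,BDKLP} use conjugate points along $e^{-iHt}$ to study complexity growth, and argue that they appear late in chaotic systems. Distances and diameters are studied in \cite{BFLS,Brown,Fang,LiuZheng}. Dowling and Nielsen also give an obstruction to computing the distance, conditional on the existence of pseudorandom generators. As far as we know, the closure of the set of geodesics, or of local minimisers, has not been determined before.

The closest result we know is due to Le Donne and Z\"ust \cite{LZ}. They deduce from the uniqueness of the signature \cite{HL} that every path in Euclidean space is approximated by projections of geodesics in Carnot groups of high step. We share with them the idea that an endpoint which determines the path makes the path optimal. In their setting the groups are free nilpotent and the number of controls is fixed. Here the controls satisfy many relations, and each added qubit brings new controls which could alter the record.

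Systems depending on an unknown static parameter are the subject of ensemble control \cite{LK,BCR}. The description of a large spin bath as a frozen Gaussian field is standard in physics \cite{MER}. The use of growth estimates and Liouville's theorem in Lemma \ref{lem:rigidity} is borrowed from inverse spectral theory \cite{BC,Bennewitz}. Our proofs do not rely on results from these papers.

\section{Geodesics of an ensemble}\label{sec:ensemble}

Throughout this section $n\ge2$ is fixed, $\fg=\fg_n$, and the spaces $W_k$ refer to $n$ qubits.

\subsection{The ensemble}

Let $e_1,\dots,e_{3n}$ be the basis $i\sigma^x_j,i\sigma^y_j,i\sigma^z_j$ of $W_1$, and let $\mu$ be the standard Gaussian measure on $\R^{3n}$. Let $\cA\subset L^2(\mu,\fg)$ be the space of affine maps
\[
b(\omega)=b_0+\sum_{r=1}^{3n}\omega_rb_r,\qquad b_0\in\fd_n,\quad b_r\in W_1 .
\]
Its norm is given by $|b|^2=\sum_{r\ge0}|b_r|^2$. If $\nu$ is any probability measure with mean zero and identity covariance, the orthogonal projection of $L^2(\nu,\fg)$ onto $\cA$ is
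\[
(P_\nu Y)(\omega)=P\int Y\,d\nu+\sum_r\omega_r\,\Pi_1\int\omega'_rY(\omega')\,d\nu(\omega').
\]
The variables $\omega_r$ will later be replaced by one-body operators on the ancillas. We therefore call $b^{(1)}=\Pi_1b_0$ the one-body part of $b$, and $b^{(2)}=b-b^{(1)}$ its two-body part. This splitting is orthogonal and invariant under $SU(2)^n$.

Say that $x\in W_1$ is \emph{separated} if $|x_j|>\sum_{i<j}|x_i|$ for $j=1,\dots,n$. The eigenvalues $i\sum_j\pm|x_j|$ of such an $x$ are distinct. Fix $\omega^*\in\R^{3n}$ with $\sum_r\omega_r^*e_r=\sum_j2^ji\sigma_j^z$.

\begin{definition}
Let $\cR\subset\cA$ be the open set of those $b$ for which:
\begin{enumerate}
\item[(R1)] the pairs of qubits on which $\Pi_2b_0$ has a non-zero component are the edges of a connected graph on $\{1,\dots,n\}$;
\item[(R2)] $b_1,\dots,b_{3n}$ is a basis of $W_1$;
\item[(R3)] $\sum_r\omega_r^*b_r$ is separated.
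\end{enumerate}
\end{definition}

For a path $b:[0,1]\to\cA$, we write $U_\omega$ for the trajectory of the control $t\mapsto b(t,\omega)$.

\subsection{Rigidity}

The following lemma is the main step. When $h=0$, it says that a variation $p$ of the control which fixes $U_\omega(1)$ to first order, for every $\omega$, comes from a change of clock $\tau$ and a change of local frame $\kappa$. The extra term $h$ allows variations of the form $p+\dot h$, which will be needed in a duality argument.

\begin{lemma}\label{lem:rigidity}
Let $b\in H^1([0,1],\cR)$ and $p,h\in L^2([0,1],\cA)$. Suppose that
\begin{equation}\label{eq:kernel}
\int_0^1\Ad_{U_\omega^{-1}}\bigl(p+[b,h]\bigr)(t,\omega)\,dt=0\qquad\text{for all }\omega\in\R^{3n}.
\end{equation}
Let $\zeta(t,\omega)$ be the solution of
\begin{equation}\label{eq:zeta}
\dot\zeta=[b,\zeta+h]+p,\qquad\zeta(0,\omega)=0.
\end{equation}
Then $\zeta(1,\omega)=0$, and $\zeta+h=\tau b+\kappa$ for some $\tau\in L^2([0,1],\R)$ and $\kappa\in L^2([0,1],W_1)$, both independent of $\omega$. If $h=0$, then $\tau$ and $\kappa$ are of class $H_0^1$.
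\end{lemma}

\begin{proof}
The solution $\zeta$ is an entire function of $\omega\in\C^{3n}$. By variation of constants and \eqref{eq:kernel}, $\zeta(1,\omega)$ vanishes for real $\omega$, and hence for all $\omega$. Write $b=b_0+\ell$, where $\ell(t,\omega)=\sum_r\omega_rb_r(t)$.

\emph{Step 1: $\zeta$ is a polynomial in $\omega$.} Fix $\theta\in\R^{3n}$ so close to $\omega^*$ that $\ell(t,\theta)$ is separated for all $t$. Its component on each qubit never vanishes. So there is an $H^1$ path $k$ in $SU(2)^n$ such that $\Ad_{k^{-1}}\ell(t,\theta)=i\Lambda(t)$ is diagonal. The differences of distinct diagonal entries of $\Lambda$ have constant sign and are bounded away from zero. For $z\in\C$, the matrix $y(t)=\Ad_{k^{-1}}\zeta(t,z\theta)$ satisfies
\[
\dot y=iz[\Lambda,y]+[\beta,y]+f,\qquad y(0)=y(1)=0.
\]
Here $\beta=\Ad_{k^{-1}}b_0-k^{-1}\dot k\in L^2([0,1],\fg)$ is independent of $z$, and $\norm f_{L^1}\le C(1+|z|)^2$.

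Split $y=y^d+y^o$ into its diagonal and off-diagonal parts, and suppose that $|\operatorname{Im}z|\ge R\geq1$. In the equation for an off-diagonal entry, the coefficient coming from $iz[\Lambda,\cdot]$ has real part of constant sign and of modulus at least $cR$. Integrate from $t=0$ if this sign is negative, and from $t=1$ if it is positive. The resulting kernel is bounded by $e^{-cR|t-s|}$, so the Cauchy--Schwarz inequality gives
\[
\sup|y^o|\le CR^{-1/2}\sup|y|+C\norm f_{L^1}.
\]
The diagonal of $[\beta,y^d]$ is zero, so we also have $\sup|y^d|\le C\sup|y^o|+\norm f_{L^1}$. The constants do not depend on $z$ or $R$. Fixing $R$ large, we obtain $\sup|y|\le C\norm f_{L^1}$. For $|\operatorname{Im}z|\le R$ the same bound, with another constant, follows from Gr\"onwall's inequality, since $i(\operatorname{Re}z)[\Lambda,\cdot]$ is skew-adjoint.

By Liouville's theorem, $\zeta(t,z\theta)$ has degree at most two in $z$. As $\theta$ ranges over an open set, $\zeta=\zeta_0+\zeta_1+\zeta_2$. In the rest of this proof, subscripts on $\zeta,h,p,\eta$ denote homogeneous components in $\omega$.

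\emph{Step 2: $\zeta_2=0$.} The terms of degree three and two in \eqref{eq:zeta} are
\[
[\ell,\zeta_2]=0,\qquad\dot\zeta_2=[b_0,\zeta_2]+[\ell,\zeta_1+h_1].
\]
For real $\omega$, invariance of the inner product gives $\ip{\dot\zeta_2}{\zeta_2}=0$. Hence $\zeta_2=0$. Put $\eta=\zeta+h=\eta_0+\eta_1$. For almost every $t$ and all $\omega$, we now have
\begin{equation}\label{eq:degrees}
[\ell,\eta_1]=0,\qquad\dot\zeta_1=[b_0,\eta_1]+[\ell,\eta_0]+p_1.
\end{equation}

\emph{Step 3: the linear term.} Fix such a $t$. By (R2), $\eta_1=\Phi(\ell)$ for a linear map $\Phi:W_1\to\fg$, and $[x,\Phi x]=0$ for all $x$. Identify the span of the strings with support $J$ with $(\R^3)^{\otimes J}$, and let $\varphi_\alpha(x)$, $\alpha\in\{1,2,3\}^J$, be the coordinates of $\Phi x$ in this space.

If $x$ is separated, the matrices commuting with it are spanned by products of the $x_j$. The vector $(\varphi_\alpha(x))_\alpha$ is then proportional to $(x^\alpha)_\alpha$, where $x^\alpha=\prod_{j\in J}x_{j,\alpha_j}$. Separated vectors form an open set, so $\varphi_\alpha x^{\alpha'}=\varphi_{\alpha'}x^\alpha$ as polynomials. Choosing $\alpha'_j\ne\alpha_j$ for all $j$, we see that $x^\alpha$ divides the linear form $\varphi_\alpha$. Thus $\varphi_\alpha=0$ if $|J|\ge2$, and
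\[
\Phi x=\sum_j\tau_jx_j\qquad\text{for some }\tau_1,\dots,\tau_n\in\R.
\]
In particular $\zeta_1=\eta_1-h_1$ takes values in $W_1$, and so does $\dot\zeta_1$.

\emph{Step 4: the constant term.} Let $\eta'=\eta_0-\Pi_1\eta_0$. Choose $\omega$ so that $\ell$ is a given element $x\in W_1$ supported on qubit $j$, and keep the terms of weight at least two in the second equation of \eqref{eq:degrees}. This gives
\[
[x,\eta'-\tau_j\Pi_2b_0]=0.
\]
As $x$ is arbitrary, no string occurring in $\eta'-\tau_j\Pi_2b_0$ has $j$ in its support. This holds for every $j$, so $\eta'\in W_2$. Moreover, the component of $\eta'$ on a pair $\{i,j\}$ equals both $\tau_i$ and $\tau_j$ times that of $b_0$. By (R1), the $\tau_j$ have a common value $\tau$. Hence $\eta=\tau b+\kappa$ with $\kappa\in W_1$. The regularity of $\tau$ and $\kappa$ follows from $\tau=\ip{\eta}{b^{(2)}}/|b^{(2)}|^2$.
\end{proof}

\subsection{Geodesics near a prescribed path}

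Let $\cX=C_c^\infty(\R^{3n},\fg)$. For a continuous path $b$ in $\cA$ and $X\in\cX$, define
\[
(F_bX)(t)=P_\mu Y(t),\qquad Y(t,\omega)=\Ad_{U_\omega(t)}X(\omega).
\]
The analogue of \eqref{eq:euler} for the ensemble is the equation $b=F_bX$.

The path $f=F_bX$ is $C^1$, with $\dot f=P_\mu[b,Y]$. Since $[\kappa,b]\in\cA$ for $\kappa\in W_1$, it satisfies
\begin{equation}\label{eq:laws}
\ip{\dot f}b=0,\qquad\ip{\dot f}\kappa=\ip f{[\kappa,b]}\quad\text{for all }\kappa\in W_1.
\end{equation}
Rigidity implies that there are no further relations.

\begin{lemma}\label{lem:dense}
Let $b\in H^1([0,1],\cR)$. Every $f\in H^1([0,1],\cA)$ which satisfies \eqref{eq:laws} lies in the $H^1$-closure of $F_b\cX$.
\end{lemma}

\begin{proof}
A continuous linear functional on $H^1([0,1],\cA)$ has the form
\[
\Gamma(f)=\int_0^1\bigl(\ip pf-\ip h{\dot f}\bigr)\,dt,\qquad p,h\in L^2([0,1],\cA).
\]
The number $\Gamma(F_bX)$ is the inner product in $L^2(\mu,\fg)$ of $X$ with the left-hand side of \eqref{eq:kernel}. So if $\Gamma$ vanishes on $F_b\cX$, Lemma \ref{lem:rigidity} applies. It gives $\zeta\in H^1_0([0,1],\cA)$ with $\zeta+h=\tau b+\kappa$ and $p=\dot\zeta+[\kappa,b]$. Integrating by parts,
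\[
\Gamma(f)=\int_0^1\bigl(\ip f{[\kappa,b]}-\ip{\dot f}{\tau b+\kappa}\bigr)\,dt,
\]
which vanishes by \eqref{eq:laws}. The Hahn--Banach theorem completes the proof.
\end{proof}

\begin{proposition}\label{prop:geodesic}
Let $\bar b:[0,1]\to\cR$ be smooth, with $\bar b^{(1)}$ and $|\bar b^{(2)}|$ constant. For every $\rho>0$ there are $X\in\cX$ and a smooth path $b:[0,1]\to\cR$ such that $b=F_bX$ and $\norm{b-\bar b}_{H^1}\le\rho$.
\end{proposition}

\begin{proof}
Let $\cB$ be the closed $H^1$-ball of radius $\rho$ about $\bar b$. It is convex, and compact in the uniform topology, which we use on $\cB$ from now on. After decreasing $\rho$, every $b\in\cB$ takes values in $\cR$ and satisfies $\ip{\bar b^{(2)}}b>0$.

For $b\in\cB$, we look for a solution of \eqref{eq:laws} of the form $f_b=\alpha+\lambda\bar b^{(2)}$, with $\alpha(t)\in W_1$, $\lambda(t)\in\R$ and $f_b(0)=\bar b(0)$. The second equation in \eqref{eq:laws} determines $\dot\alpha$, and the first then determines $\dot\lambda$. This is a linear differential equation whose coefficients depend continuously on $t$ and $b(t)$. Hence $b\mapsto f_b$ is continuous from $\cB$ to $C^1$. Since $f_{\bar b}=\bar b$, we may decrease $\rho$ again so that $\lambda>0$ for every $b\in\cB$.

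For $f\in H^1([0,1],\cA)$ with $f^{(2)}$ nowhere zero, put
\[
\Theta(f)(t)=f^{(1)}(0)+|f^{(2)}(0)|\,\frac{f^{(2)}(t)}{|f^{(2)}(t)|}.
\]
This map is continuous in $H^1$, and $\Theta(f_b)=\bar b$ for every $b\in\cB$. The paths $f_b$ form a compact subset of $H^1$. So there is $\delta>0$ such that $\Theta(f)$ is defined and lies in $\cB$ whenever $\norm{f-f_b}_{H^1}<\delta$ for some $b\in\cB$.

For fixed $X\in\cX$, the map $b\mapsto F_bX$ is continuous from $\cB$ to $C^1$. The sets
\[
\{b\in\cB:\norm{F_bX-f_b}_{H^1}<\delta\},\qquad X\in\cX,
\]
are therefore open, and they cover $\cB$ by Lemma \ref{lem:dense}. Take a finite subcover, indexed by $X_1,\dots,X_s$, and a subordinate partition of unity $(\varphi_i)$. With $X_b=\sum_i\varphi_i(b)X_i$, we have $\norm{F_bX_b-f_b}_{H^1}<\delta$. Thus $b\mapsto\Theta(F_bX_b)$ is a continuous map of $\cB$ to itself. By Schauder's theorem it has a fixed point $b$.

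Put $X=X_b$ and $f=F_bX$. Since $b=\Theta(f)$, both $b^{(1)}$ and $|b^{(2)}|$ are constant, and $f=\alpha+\lambda b^{(2)}$ with $\alpha(0)=b^{(1)}$ and $\lambda(0)=1$. The second equation in \eqref{eq:laws} becomes $\dot\alpha=[b^{(1)},\alpha]$, so $\alpha\equiv b^{(1)}$. The first becomes $\dot\lambda=0$. Hence $b=F_bX$. Smoothness follows, since $F_bX$ has one more derivative than $b$.
\end{proof}

The equation $b=F_bX$ also makes sense, and holds, when $b$ is constant in time and $X=b$. We treat the two cases together.

\begin{definition}
An \emph{admissible pair} $(b,X)$ consists of a smooth path $b:[0,1]\to\cR$ and a map $X$ with $b=F_bX$, where either $X\in\cX$, or $b$ is constant and $X=b$. We also require the component of $b^{(1)}$ on each qubit to have norm less than $\pi$.
\end{definition}

For an admissible pair, $b^{(1)}$ and $|b^{(2)}|$ are constant by \eqref{eq:laws}.

\subsection{The second variation}

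For an admissible pair and $p\in L^2([0,1],\cA)$, put
\[
(T_tp)(\omega)=\int_0^t\Ad_{U_\omega^{-1}}p(s,\omega)\,ds,\qquad
B_\infty(p)=\int_0^1\ip X{[\partial_tT_tp,T_tp]}_{L^2(\mu)}\,dt.
\]

\begin{lemma}\label{lem:positive}
Let $(b,X)$ be an admissible pair.
\begin{enumerate}
\item[\textup{(i)}] If $T_1p=0$ and $p\ne0$, then $B_\infty(p)<\norm p_{L^2}^2$.
\item[\textup{(ii)}] For every $\delta>0$ there is $C_\delta$ such that, for all $p\in L^2([0,1],W_1)$ independent of $\omega$,
\[
\sup_t\norm{T_tp}^2_{L^2(\mu)}\le\delta\norm p_{L^2}^2+C_\delta\norm{T_1p}_{L^2(\mu)}^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:rigidity}, after absorbing $\tau b^{(1)}$ into $\kappa$, we have $p=\dot\zeta-[b,\zeta]$ with $\zeta=\tau b^{(2)}+\kappa$ and $\tau,\kappa\in H_0^1$. We claim that
\begin{equation}\label{eq:index}
\norm p_{L^2}^2-B_\infty(p)=\mathcal I(\kappa)+|b^{(2)}|^2\int_0^1\dot\tau^2\,dt,
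\end{equation}
where $\mathcal I$ is the index form of the geodesic $k(t)=\exp(tb^{(1)})$ in $SU(2)^n$. Each factor of $k$ has length less than $\pi$, so $\mathcal I$ is positive definite and (i) follows from the claim.

Both sides of \eqref{eq:index} are continuous on $H_0^1$, so we may take $\tau$ and $\kappa$ smooth. Write $U_\omega=kV_\omega$ and consider the curves
\[
e^{\varepsilon\kappa(t)}k(t)V_\omega(t+\varepsilon\tau(t)).
\]
Their endpoints do not depend on $\varepsilon$, and their controls form a path $b^\varepsilon=b+\varepsilon p+\varepsilon^2p'+O(\varepsilon^3)$ in $\cA$. For each $\omega$, the terms of order $\varepsilon^2$ in \eqref{eq:magnus} give $T_1p'=-\frac12\int_0^1[\partial_tT_tp,T_tp]\,dt$. Pairing with $X$ and using $b=F_bX$, we find $\int_0^1\ip b{p'}\,dt=-\frac12B_\infty(p)$. The left-hand side of \eqref{eq:index} is therefore the coefficient of $\varepsilon^2$ in $\norm{b^\varepsilon}_{L^2}^2$. Splitting this energy as in \eqref{eq:split} gives the right-hand side.

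(ii) We first show that $T_1$ is injective on the variations in question. If $T_1p=0$, then $p=\dot\zeta-[b,\zeta]$ with $\zeta=\tau b+\kappa$. As $p$ does not depend on $\omega$, we get $\frac d{dt}(\tau b_r)=[b_r,\kappa]$ for $r\ge1$. So $|\tau b_r|$ is constant, and $\tau=0$. By (R2), $\kappa$ then commutes with $W_1$. Hence $\kappa=0$ and $p=0$.

If (ii) failed, there would be unit vectors $p_j$ with $T_1p_j\to0$ and $\sup_t\norm{T_tp_j}^2\ge\delta$. By injectivity, $p_j\rightharpoonup0$. Dominated convergence gives $\norm{T_tp_j}\to0$ for each $t$, and the convergence is uniform in $t$ by equicontinuity. This is a contradiction.
\end{proof}

\section{Local minimisers on finitely many qubits}\label{sec:qubits}

\subsection{Realising the ensemble with ancillas}

We call the first $n$ qubits the system and the other $N-n$ the ancillas. In this subsection and the next, $\fg$ and $W_1$ still refer to the system. Divide the ancillas into blocks $J_1,\dots,J_{3n}$ whose sizes $m_r$ differ by at most one. Assume that $m=\min_rm_r\ge2$, and set
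\[
\Omega_r=m_r^{-1/2}\sum_{j\in J_r}\sigma_j^x.
\]
These operators commute. Let $\mu_N$ be their joint law with respect to the normalised trace. It has mean zero, identity covariance and bounded fourth moments, and $\mu_N\to\mu$ weakly by the central limit theorem. Consequently
\begin{equation}\label{eq:clt}
\int\varphi_N\,d\mu_N\longrightarrow\int\varphi\,d\mu
\end{equation}
whenever the $\varphi_N$ are continuous, are bounded by $C(1+|\omega|)^3$, and converge locally uniformly to $\varphi$. If these hypotheses hold jointly in $\omega$ and a parameter from a compact set, then \eqref{eq:clt} is uniform in the parameter.

For a function $Y$ on $\R^{3n}$ whose values are operators on the system, let $Y(\Omega)$ act as $Y(\omega)\otimes I$ on the joint eigenspace $\Omega=\omega$. This substitution preserves products, and $|Y(\Omega)|=\norm Y_{L^2(\mu_N)}$. Let $\cH$ be the space of real combinations of weight-one strings on the ancillas which are orthogonal to every $\Omega_r$. Then
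\begin{equation}\label{eq:decomposition}
\fd_N=\{b(\Omega):b\in\cA\}\ \oplus\ (W_1\otimes\cH)\ \oplus\ (I\otimes\fd_{N-n})
\end{equation}
is an orthogonal decomposition.

\begin{lemma}\label{lem:bath}
The following hold, with constants independent of $N$.
\begin{enumerate}
\item[\textup{(i)}] If $Y$ takes values in $\fg$, then $P(Y(\Omega))=(P_{\mu_N}Y)(\Omega)$.
\item[\textup{(ii)}] If $Y$ is Lipschitz in the operator norm and $K$ is a two-local operator on the ancillas, then $|[Y(\Omega),K]|\le4m^{-1/2}\operatorname{Lip}(Y)\,|K|$.
\item[\textup{(iii)}] If $Y$ takes values in $\fg$ and $\norm{Y(\omega)}_\op\le1+|\omega|$, then $|[Y(\Omega),u]|\le C|u|$ for all $u\in\fd_N$.
\item[\textup{(iv)}] Let $K,K'\in\cH$, and let $\varphi$ be a real function with $|\varphi|\le1$. Then $\ip{\varphi(\Omega)}K=0$, and
\[
\Bigl|\ip K{\varphi(\Omega)K'}-\ip K{K'}\int\varphi\,d\mu_N\Bigr|\le\frac Cm|K||K'|.
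\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand $Y(\Omega)$ in products of the ancilla operators $\sigma^x_j$. The coefficients are traceless operators on the system, so only products of at most one factor contribute to $P(Y(\Omega))$. The constant coefficient is $\int Y\,d\mu_N$. By symmetry, the coefficient of $\sigma_j^x$ for $j\in J_r$ is $m_r^{-1/2}\int\omega_rY\,d\mu_N$.

(ii) In the joint eigenbasis of the $\sigma_j^x$, the $(s,s')$ block of the commutator is $(Y(\omega(s))-Y(\omega(s')))K_{ss'}$. The entry $K_{ss'}$ vanishes unless $s$ and $s'$ differ in at most two places, and then $|\omega(s)-\omega(s')|\le4m^{-1/2}$.

(iii) We have $|uY(\Omega)|=|Y(\Omega)u|$ and $Y(\Omega)^*Y(\Omega)\le2+2\sum_r\Omega_r^2$, so it suffices to bound $|\Omega_ru|$. Now $\Omega_r^2=1+\frac2{m_r}\sum_{j<k}\sigma_j^x\sigma_k^x$, with $j,k\in J_r$. If $S$ is a string of weight one or two, then $\sigma_j^x\sigma_k^xS$ has weight at most two only if $\{j,k\}$ meets the support of $S$. There are at most $2m_r$ such pairs. So the matrix of the form $|\Omega_ru|^2$ on $\fd_N$ has absolute row sums at most $5$, and $|\Omega_ru|^2\le5|u|^2$.

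(iv) The one-body part of $\varphi(\Omega)$ is a combination of the $\Omega_r$, which gives the first claim. For the second,
\[
\ip K{\varphi(\Omega)K'}=\ip{\varphi(\Omega)}{\tfrac12(KK'+K'K)},\qquad
\tfrac12(KK'+K'K)=\ip K{K'}I+\sum_{j\ne k}K_jK'_k .
\]
Let $c_j,c'_j$ be the coefficients of $\sigma^x_j$ in $K,K'$; they sum to zero over each block. For distinct $j\in J_r$ and $k\in J_s$, the coefficient $\varphi_{rs}$ of $\sigma_j^x\sigma_k^x$ in $\varphi(\Omega)$ depends only on $r$ and $s$. The sum over $j\ne k$ therefore contributes $-\sum_r\varphi_{rr}\sum_{j\in J_r}c_jc_j'$. By Parseval's identity, $\binom{m_r}2\varphi_{rr}^2\le1$.
\end{proof}

Let $(b,X)$ be an admissible pair, and solve \eqref{eq:euler} on $N$ qubits with
\begin{equation}\label{eq:M0}
M_0=X(\Omega).
\end{equation}
By Lemma \ref{lem:bath}(i), the solution remains a $\fg$-valued function of $\Omega$. Thus $PM(t)=b^N(t,\Omega)$ for a path $b^N$ in $\cA$. Writing $U^N_\omega$ for the trajectories of $b^N$, we have
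\[
M(t)=Y^N(t,\Omega),\qquad Y^N(t,\omega)=\Ad_{U^N_\omega(t)}X(\omega),\qquad b^N=P_{\mu_N}Y^N.
\]
If $b$ is constant and $X=b$, then $b^N=Y^N=b$. If $X$ has compact support, then Duhamel's formula and \eqref{eq:clt} give $|b^N(t)-b(t)|\le C\int_0^t|b^N-b|\,ds+o(1)$, and Gr\"onwall's inequality applies. In both cases
\begin{equation}\label{eq:bN}
b^N\to b\quad\text{uniformly as }N\to\infty.
\end{equation}
Hence $U^N_\omega\to U_\omega$ locally uniformly in $(t,\omega)$. Also, $U_\omega^N(t)$ and $Y^N(t,\omega)$ are Lipschitz in $\omega$, uniformly in $t$ and $N$.

\subsection{Positivity in all directions}

\begin{proposition}\label{prop:stable}
Let $(b,X)$ be an admissible pair, and define $w$ and $Q$ by \eqref{eq:euler}--\eqref{eq:Q} and \eqref{eq:M0}. There is $C_0>1$ such that, if
\[
N\ge C_0\qquad\text{and}\qquad C_0\bigl(1+\norm{M_0}_\op^2\bigr)\le q\le\infty,
\]
then $Q(v)\ge C_0^{-1}\norm v_q^2$ whenever $\xi(1)=0$.
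\end{proposition}

\begin{proof}
Suppose not. Then there is a sequence of triples $(N,q,v)$ along which
\[
N\to\infty,\qquad\frac{1+\norm{M_0}_\op^2}q\to0,\qquad\norm v_q=1,\qquad\xi(1)=0,\qquad\limsup Q(v)\le0.
\]
All limits below are taken along this sequence. Let $U$ be the trajectory of $PM$. For controls $u,\tilde u$ with values in $\fd_N$, put
\[
\xi_u(t)=\int_0^t\Ad_{U^{-1}}u\,ds,\qquad B(u,\tilde u)=\int_0^1\ip{M_0}{[\dot\xi_u,\xi_{\tilde u}]}\,dt.
\]
Since $|[M_0,\dot\xi_u]|=|[M,u]|$, Lemma \ref{lem:bath}(iii) gives
\begin{equation}\label{eq:Bbound}
|B(u,\tilde u)|\le C\norm u_{L^2}\sup_t|\xi_{\tilde u}|,\qquad|[M_0,\xi_u(t)]|\le C\norm u_{L^2}.
\end{equation}

\emph{Step 1: the penalised directions.} Let $u=Pv$, so that $\norm u_{L^2}\le1$ and $\norm{v-u}_{L^2}\le q^{-1/2}$. By \eqref{eq:wq},
\[
\norm{\dot\xi-\dot\xi_u}_{L^2}\le q^{-1/2}+\frac{2\norm{M_0}_\op}{q-1}.
\]
The right-hand side tends to zero even after multiplication by $1+\norm{M_0}_\op$. Therefore
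\begin{equation}\label{eq:reduced}
|\xi_u(1)|\to0,\qquad\liminf B(u,u)\ge1.
\end{equation}
Write $u=u^0+u'+u''$ according to \eqref{eq:decomposition}.

\emph{Step 2: variations on the ancillas alone.} By Lemma \ref{lem:bath}(ii), $|[M,u'']|\le Cm^{-1/2}|u''|$. So $[M_0,\dot\xi_{u''}]\to0$ in $L^2$, and $[M_0,\xi_{u''}]\to0$ uniformly. Every term of $B(u,u)$ involving $u''$ thus tends to zero. The same lemma, applied to $U_\omega^N$, gives $\xi_{u''}(1)=\int_0^1u''\,dt+o(1)$.

\emph{Step 3: the endpoint condition splits.} Write $u'(t)=\sum_re_r\otimes K_r(t)$ with $K_r(t)\in\cH$, and let $e_r^N(t,\omega)=\Ad_{U^N_\omega(t)^{-1}}e_r$. By Lemma \ref{lem:bath}(ii) again, uniformly in $t$,
\[
\xi_{u'}(t)=\chi(t)+o(1),\qquad\chi(t)=\sum_r\int_0^te_r^N(s,\Omega)K_r(s)\,ds.
\]
The three operators $\xi_{u^0}(1)$, $\chi(1)$ and $\int_0^1u''\,dt$ are mutually orthogonal. Indeed, the first two have zero partial trace over the system, and the third acts only on the ancillas. The first is a function of $\Omega$, so it is orthogonal to the second by the first claim of Lemma \ref{lem:bath}(iv). It now follows from \eqref{eq:reduced} that
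\begin{equation}\label{eq:endpoints}
|\xi_{u^0}(1)|\to0,\qquad|\chi(1)|\to0.
\end{equation}

\emph{Step 4: the remaining couplings.} The quantity $|\chi(t)|^2$ is a sum of double integrals of
\[
\ip{K_r(s)}{\varphi(\Omega)K_{r'}(s')},\qquad\varphi(\omega)=\ip{e_r^N(s,\omega)}{e_{r'}^N(s',\omega)}.
\]
Choose an orthonormal basis $(S_\gamma)$ of $\cH$, and write $u'=\sum_\gamma p_\gamma\otimes S_\gamma$. Here $p_\gamma\in L^2([0,1],W_1)$ and $\sum_\gamma\norm{p_\gamma}^2_{L^2}\le1$. Lemma \ref{lem:bath}(iv) and \eqref{eq:clt} give, uniformly in $t$,
\[
|\chi(t)|^2=\sum_\gamma\norm{T_tp_\gamma}_{L^2(\mu)}^2+o(1).
\]
Summing Lemma \ref{lem:positive}(ii) over $\gamma$, we obtain $\sup_t|\chi(t)|^2\le\delta+C_\delta|\chi(1)|^2+o(1)$ for every $\delta>0$. By \eqref{eq:endpoints}, $\sup_t|\xi_{u'}|\to0$. Then \eqref{eq:Bbound} shows that $B(u',u')$ and $B(u^0,u')$ tend to zero. So does
\[
B(u',u^0)=B(u^0,u')+\ip{M_0}{[\xi_{u'}(1),\xi_{u^0}(1)]},
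\]
where we have integrated by parts. We conclude that $\liminf B(u^0,u^0)\ge1$.

\emph{Step 5: the ensemble directions.} We have $u^0(t)=p^N(t,\Omega)$, with $p^N$ in the unit ball of the fixed space $L^2([0,1],\cA)$. Pass to a subsequence along which $p^N\rightharpoonup p$. Both $|\xi_{u^0}(1)|^2$ and $B(u^0,u^0)$ are quadratic forms in $p^N$ given by bounded kernels, on the square and on the triangle $\{s<t\}$ respectively. By \eqref{eq:clt}, these kernels converge uniformly to those of $\norm{T_1\,\cdot\,}^2_{L^2(\mu)}$ and $B_\infty$. The limiting forms are compact, and so are continuous along weakly convergent sequences. Hence $T_1p=0$ and $B_\infty(p)\ge1\ge\norm p_{L^2}^2$. In particular $p\neq0$, and this contradicts Lemma \ref{lem:positive}(i).
\end{proof}

\subsection{The closure of the set of local minimisers}

\begin{theorem}[Density of local minimisers]\label{thm:main}
Let $n\ge2$ and $a\in L^2([0,1],\fd_n)$. The following are equivalent.
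\begin{enumerate}
\item[\textup{(i)}] The control $a$ is normalised.
\item[\textup{(ii)}] For every $\varepsilon>0$, there are $N\ge n$, $q\in[1,\infty]$ and a local minimiser $w$ of $E_q$ on $N$ qubits with $\norm{w-a}_q<\varepsilon$.
\item[\textup{(iii)}] For every $\varepsilon>0$, there are $N_0,q_0<\infty$ such that, for all $N\ge N_0$ and all $q\in[q_0,\infty]$, there is a smooth strict local minimiser $w$ of $E_q$ on $N$ qubits with $\norm{w-a}_q<\varepsilon$.
\end{enumerate}
In \textup{(iii)}, one can take $w$ of the form \eqref{eq:wq}, without conjugate points if $q<\infty$, and such that
\begin{equation}\label{eq:states}
\bigl\|\bigl(U_w(t)-U_a(t)\otimes I\bigr)\bigl(\psi\otimes|0\cdots0\rangle\bigr)\bigr\|<\varepsilon
\end{equation}
for all $t\in[0,1]$ and all unit vectors $\psi\in\C^{2^n}$. If $a$ is continuous, one can also require $\sup_t|w(t)-a(t)|_q<\varepsilon$.
\end{theorem}

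\begin{proof}
Clearly (iii) implies (ii). If (ii) holds, then by Lemma \ref{lem:necessary} the functions $|\Pi_2a|$ and $\Pi_1a$ are $L^2$-limits of constants, the latter with components of norm at most $\pi$. This gives (i).

Assume (i). We first make some arbitrarily small changes to $a$. They are small in $L^2$, and uniformly small if $a$ is continuous. Multiply $\Pi_1a$ by a constant slightly less than one. If $\Pi_2a=0$, replace it by a small non-zero constant, so that $s=|\Pi_2a|>0$. Approximate $\Pi_2a$ by a smooth path $x$ in $W_2$. The component of $x$ on a pair of qubits is a smooth curve in $\R^9$, so after adding a small generic constant none of these components vanishes. Finally replace $\Pi_2a$ by $sx/|x|$, which differs from it by at most $2|x-\Pi_2a|$.

For small $\delta>0$, the path
\[
\bar b(t,\omega)=a(t)+\delta\sum_r\omega_re_r
\]
is uniformly close to $a$ in $\cA$ and satisfies the hypotheses of Proposition \ref{prop:geodesic}. That proposition, with $\rho$ small, gives an admissible pair $(b,X)$ with $X\in\cX$ and $b$ uniformly close to $a$. Define $w$ by \eqref{eq:M0} and \eqref{eq:wq}.

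The norm $\norm{M_0}_\op$ is at most $\sup_\omega\norm{X(\omega)}_\op$, which does not depend on $N$. By Proposition \ref{prop:stable} and Lemma \ref{lem:sufficient}, $w$ is a strict local minimiser for all $N\ge N_0$ and $q\ge q_0$, and has no conjugate points if $q$ is finite. Moreover,
\[
|w(t)-a(t)|_q\le|b^N(t)-a(t)|+\frac{\sqrt q}{q-1}\sup_\omega|X(\omega)|,
\]
where the last term is absent for $q=\infty$. By \eqref{eq:bN}, the right-hand side is uniformly small once $N_0$ and $q_0$ are large. This proves (iii) and the last assertion.

For \eqref{eq:states}, return to the original control $a$, and note that $w(t)-a(t)=Z(t,\Omega)$ for a $\fg$-valued function $Z$. In the state $|0\cdots0\rangle$ the law of $\Omega$ is $\mu_N$. Hence $\norm{Z(t,\Omega)(\psi\otimes|0\cdots0\rangle)}\le2^{n/2}|w(t)-a(t)|$ for every unit vector $\psi$. By Duhamel's formula, the left-hand side of \eqref{eq:states} is at most $2^{n/2}\norm{w-a}_q$. It suffices to run the construction with $2^{-n/2}\varepsilon$ in place of $\varepsilon$.
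\end{proof}

\begin{remark}[One-local drift]
The example in \cite[Section 4.4]{LWAM} has dynamics $\dot U=(A_d+A_c)U$ with a one-local drift $A_d$, and charges only for $A_c$. The interaction picture $U\mapsto e^{-tA_d}U$ used there preserves the cost and the uniform topology. So Theorem \ref{thm:main} holds for that problem too, with Definition \ref{def:normalised} applied to $\Ad_{e^{-tA_d}}A_c$.
\end{remark}

\subsection{Two consequences}

Let $d_q$ denote the distance induced by $g_q$. We first show that the length of a local minimiser cannot be bounded in terms of the distance between its endpoints, uniformly in $N$ and $q$.

\begin{corollary}\label{cor:traps}
For all $L,\varepsilon>0$ there are $N_0,q_0<\infty$ with the following property. For all $N\ge N_0$ and $q\in[q_0,\infty]$, there is a gate $U_*\in SU(2^N)$ with $d_q(I,U_*)<\varepsilon$ which is the endpoint of a strict local minimiser of $E_q$ of length greater than $L$. For each such $N$ and finite $q$, the set of these gates has non-empty interior.
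\end{corollary}

\begin{proof}
Choose an even $n$ with $\pi\sqrt n>L+1$, and let $0<\delta<\min(1,\varepsilon/2)$. Apply Theorem \ref{thm:main} to the constant control $a=i\pi\sum_{j\le n}\sigma_j^z$. We obtain a strict local minimiser $w$ with $\sup_t|w-a|_q<\delta$. Its length exceeds $L$.

Write $U_w=kV$ as in \eqref{eq:split}. The curve $V$ has length less than $\delta$. In $SU(2)^N$, the point $k(1)$ is at distance less than $\delta$ from $\exp a$. The latter equals $-I$ on each of the first $n$ qubits and $I$ on the others, so it acts as the identity because $n$ is even. By the triangle inequality and right invariance, $d_q(I,U_w(1))<2\delta$.

For finite $q$ the geodesic has no conjugate points. The same is true of nearby geodesics from $I$, which are thus strict local minimisers, and their endpoints cover a neighbourhood of $U_w(1)$.
\end{proof}

For a constant control the fixed-point argument is unnecessary, and the construction is explicit.

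\begin{corollary}\label{cor:static}
Let $H$ be a Hamiltonian on $n\ge2$ qubits with $iH\in W_2$ and connected interaction graph. Let $\delta>0$, and put
\[
H_N=H+\delta\sum_r(-ie_r)\otimes\Omega_r,\qquad\text{so that}\qquad|H_N-H|=\delta\sqrt{3n}.
\]
For every $T>0$ there is $C$, depending on $H$, $\delta$ and $T$, such that for $N\ge C$ and $q\in[CN,\infty]$ the constant control $-iTH_N$ is a strict local minimiser of $E_q$. For finite $q$ in this range, the geodesic $e^{-iH_Nt}$ has no conjugate points in $(0,T]$.
\end{corollary}

\begin{proof}
The constant path $b=X=-T(iH+\delta\sum_r\omega_re_r)$ is an admissible pair, with $M_0=-iTH_N$ and $\norm{M_0}_\op^2=O(N)$. By Proposition \ref{prop:stable} and Lemma \ref{lem:sufficient}, the conclusions hold for $w=\frac q{q-1}M_0$. They pass to the control $M_0$, whose trajectory is an initial arc of $U_w$, linearly reparametrised.
\end{proof}

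For instance, take $H=\sigma_1^z\sigma_2^z$, any $T$, and $\delta$ much smaller than $1/T$. The evolution then returns close to the identity, in the norm $|\cdot|$, at every multiple of $2\pi$ up to time $T$. With enough ancillas and $q=4^N$, it nevertheless meets no conjugate point in that interval. Thus the absence of conjugate points over a long time does not by itself imply that the evolution is hard to approximate.

\subsection{Scope of the results}

The thresholds $N_0$ and $q_0$ come from duality and compactness arguments, and we obtain no estimate for them. In particular, we do not show that polynomially many ancillas suffice to follow a circuit of polynomial size. The construction couples each system qubit to many ancillas, so it does not apply when only neighbouring qubits on a lattice may interact. Finally, apart from Corollary \ref{cor:traps}, we do not determine whether the geodesics constructed here are global minimisers for their endpoints.

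\end{document}
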